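\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}

\begin{document}

\title{Central limit theorem at generic equilibria\\
for diffusions with an arbitrary convex penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract:}
We study the small noise fluctuations of
$dX\in\{v+b(X)-\partial U(X)\}dt+\eps\Sigma(X)dW$.
For the lasso diffusion, $U$ is a multiple of the $\ell^1$ norm. Here $U$ is
any lower semicontinuous convex function whose domain has an interior point,
so the drift may jump on a dense set and the process may be reflected in any
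convex body. For $b$ Lipschitz and $C^1$, $\Sigma$ Lipschitz and almost every
$v$, we prove that the process started at an equilibrium has
Ornstein--Uhlenbeck fluctuations. We also prove that the low temperature Gibbs
measure of any such convex function has a Gaussian limit, for almost every
linear tilt that makes it finite. The limits may be degenerate. Both results
can fail at a tilt where the minimizer is a differentiable function of the tilt.}

\section{Introduction}
Let $A$ be a matrix with $d$ columns, $\mathbf y$ a vector of observations and
$\mu>0$. The lasso \cite{Tib} minimizes $\frac12|Ax-\mathbf y|^2+\mu\|x\|_1$,
and the lasso diffusion is the noisy subgradient flow
\begin{equation}\label{lasso}
dX\in-\{A^\top(AX-\mathbf y)+\mu\,\partial\|X\|_1\}dt+\eps\,dW .
\end{equation}
Its invariant law is the Bayesian lasso posterior. Dermoune, Es-Sebaiy and
Ouknine \cite{DEO} studied the large deviations of \eqref{lasso}, in order to
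pass from the single hyperplane of discontinuity treated in \cite{BDE} to
several intersecting ones. Their argument for the zero noise limit uses only
convexity and a growth bound. It is natural to ask how much of the finer
behaviour also follows from convexity, however complicated the discontinuities are.

The typical error is of order $\eps$, which is below the scale of large
deviations. For the Bayesian lasso it is described in \cite{DOR}. In the
nondegenerate case the active coordinates are asymptotically Gaussian at scale
$\eps$, and the others are of order $\eps^2$. The limit theorems of this kind
that we know all use some regularity. For smooth coefficients see
\cite{FW,Hwang}, and for posteriors concentrating on the boundary of an orthant
see \cite{BG}. For reflection in polyhedra one can differentiate the Skorokhod
map \cite{MR,LR}. The central limit theorems for nonsmooth stochastic
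approximation \cite{DR,DDJ} use an active manifold, along which the problem is
smooth and across which it is sharp. Such a manifold exists for almost every
linear perturbation of a semialgebraic problem \cite{DIL}. For a general convex
penalty, the distance between the posterior mean and the mode is known to be
$O(\eps)$ \cite{DL,MPV}.

We show that, for almost every linear perturbation, convexity alone gives
Gaussian fluctuations at equilibrium.

\section{Limit as $\eps\to0$}
Call $U:\R^d\to(-\infty,+\infty]$ \emph{admissible} if it is convex and lower
semicontinuous and $\dom U$ has nonempty interior. Let $U$ be admissible,
$v\in\R^d$, and let $b:\R^d\to\R^d$ and $\Sigma:\R^d\to\R^{d\times d'}$ be
Lipschitz. For every starting point in $\overline{\dom U}$ the equation
\begin{equation}\label{sde}
dX^\eps\in\{v+b(X^\eps)-\partial U(X^\eps)\}dt+\eps\Sigma(X^\eps)dW
\end{equation}
has a unique strong solution \cite{Cepa,PR}. The term $\partial U(X^\eps)dt$
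stands for $dK$, where $K$ is continuous, adapted and of finite variation,
$K_0=0$, and
\begin{equation}\label{vi}
\int_s^t(\chi_r-X^\eps_r)\cdot dK_r+\int_s^tU(X^\eps_r)\,dr\le\int_s^tU(\chi_r)\,dr
\end{equation}
for all $s<t$ and all continuous paths $\chi$. An \emph{equilibrium} is a point
$x^*$ with $v+b(x^*)\in\partial U(x^*)$. We write $J=(I+\partial U)^{-1}$ for
the proximal map.

\begin{theorem}\label{T1}
Let $U$ be admissible and let $b$ be Lipschitz and $C^1$. For Lebesgue almost
every $v$, the following holds at every equilibrium $x^*$. The map $J$ has a
derivative $Q$ at $x^*+v+b(x^*)$, and $Q$ is symmetric with $0\le Q\le I$. Let
$\Pi$ be the orthogonal projection on its range, $Q^+$ its pseudo-inverse, and
$H=Q^+-\Pi$. For every Lipschitz $\Sigma$ and every $T>0$, the solution of
\eqref{sde} started at $x^*$ satisfies
\[
\lim_{\eps\to0}\E\sup_{t\le T}\Big|\frac{X^\eps_t-x^*}{\eps}-Z_t\Big|^2=0,
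\]
where
\[
dZ=\{\Pi\nabla b(x^*)-H\}Z\,dt+\Pi\Sigma(x^*)\,dW,\qquad Z_0=0 .
\]
\end{theorem}

Neither ellipticity nor reversibility is assumed. If $U$ is smooth, then
$\Pi=I$ and $H=\nabla^2U(x^*)$. For \eqref{lasso}, $\Pi$ is the projection on
the active coordinates and $H=0$.

The second theorem concerns Gibbs measures. We write $\Phi^*$ for the Legendre
transform of $\Phi$. For admissible $\Phi$, the function
$e^{-(\Phi(x)-p\cdot x)/\eps^2}$ is integrable exactly when $p\in\Int\dom\Phi^*$.

\begin{theorem}\label{T2}
Let $\Phi$ be admissible. For almost every $p\in\Int\dom\Phi^*$ the following
holds, with $x^*=\nabla\Phi^*(p)$ and $Q=\nabla^2\Phi^*(p)$.

1) Under the probability measure proportional to
$e^{-(\Phi(x)-p\cdot x)/\eps^2}dx$, the vector $(x-x^*)/\eps$ converges in law
to $\mathcal N(0,Q)$, and all its moments converge.

2) Let $N$ be the linear span of $\partial\Phi(x^*)-p$, let $\sigma$ be the
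support function of $\partial\Phi(x^*)-p$, and let $j=\dim N$. Then
\[
\lim_{\eps\to0}\frac1{\eps^{d+j}}\int_{\R^d}e^{-(\Phi(x)-p\cdot x+\Phi^*(p))/\eps^2}dx
=(2\pi)^{(d-j)/2}\det(Q|_{N^\perp})^{1/2}\int_Ne^{-\sigma(u)}du .
\]
\end{theorem}

Determinants and integrals over the zero space are equal to $1$. The limit in
2) may vanish.

The existence of $Q$ is Alexandrov's theorem, but it does not imply these
results. The process lives in a thin convex neighbourhood of the range of $Q$.
If the thickness of this neighbourhood varies at scale $\eps$, it creates a
drift that survives in the limit. Section~\ref{other} gives an example. Nor can
we use an active manifold. For instance, if $d=1$ and $(\Phi^*)'$ is a
continuous increasing singular bijection of $\R$, then $\Phi$ is $C^1$, and yet
$Q=0$ for almost every $p$.

Our main step is deterministic. At almost every slope, a convex function can be
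translated along the range of $Q$, up to a small dilation and a small shear, as
if it were quadratic in these directions (Section~\ref{transl}).

Two restrictions should be kept in mind. We do not treat fluctuations around a
nonconstant solution of the limit equation, although Section~\ref{other} allows
any starting point after a logarithmic time, under a dissipativity condition.
Also, in regression $v=A^\top\mathbf y$, so the theorems cover almost every
observation $\mathbf y$ when $A$ is injective. Otherwise they require a generic
linear term to be added to the objective.

\section{Preliminary results}
Throughout, $\tau=\eps^2$, and $C$ denotes constants that do not depend on $\eps$.

\medskip
I) We use two classical theorems. Alexandrov's theorem \cite{Alex} gives, for
almost every $p\in\Int\dom\Phi^*$, a point $x^*$ and a symmetric matrix $Q\ge0$
such that
\begin{equation}\tag{A}
\Phi^*(p+h)=\Phi^*(p)+x^*\cdot h+\tfrac12h\cdot Qh+o(|h|^2).
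\end{equation}
By convexity, the subgradients of $\Phi^*$ at $p+h$ are then $x^*+Qh+o(|h|)$.
Larman's theorem \cite{Lar}, see also \cite{CD}, says that for a convex
$f:\R^d\to\R$, almost every $p$ lies in the relative interior of the face
$\{p':f(p')=f(p)+\nabla f(p)\cdot(p'-p)\}$. When $\Phi^*$ is finite, this means
that for almost every $p$,
\begin{equation}\tag{L}
p\ \text{ lies in the relative interior of }\ \partial\Phi(x^*).
\end{equation}

Suppose that (A) and (L) hold. Define $N$ and $\sigma$ as in Theorem~\ref{T2},
and for $R\ge1$ put
\[
D(x)=\Phi(x^*+x)-\Phi(x^*)-p\cdot x\ge0,\qquad S_\eps=\{D\le R\tau\}.
\]
Fenchel's inequality reads $h\cdot x/\eps\le D(x)/\tau+D^*(\eps h)/\tau$, and
the last term tends to $\frac12h\cdot Qh$ locally uniformly. Hence, for small $\eps$,
\begin{equation}\label{growth}
|x|/\eps\le D(x)/\tau+C ,
\end{equation}
and every limit point $z$ of $x_\eps/\eps$, with $x_\eps\in S_\eps$, satisfies
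\begin{equation}\label{ellipsoid}
|z\cdot h|\le(2R\,h\cdot Qh)^{1/2}\quad\text{for all }h .
\end{equation}
In particular $z$ is in the range of $Q$. If $P_N$ is the orthogonal projection
on $N$, then (L) gives
\begin{equation}\label{sharp}
|P_Nx|\le C\sigma(x)\le CD(x).
\end{equation}

\medskip
II) Let $f:\R^n\to\R$ be convex. For $t>0$ put
\[
M(z,t)=\{h:\ f(z+h)+f(z-h)-2f(z)\le t\}.
\]
This is a closed symmetric convex neighbourhood of $0$, and
$M(z,2t)\subset2M(z,t)$. These sets are the analogue for functions of the
Macbeath regions of a convex body. The overlap property \eqref{engulf} below and
its use in coverings come from Ewald, Larman and Rogers \cite{ELR}. Related
covering lemmas, under a doubling condition on the Monge--Amp\`ere measure, are
in \cite{CG}.

Let $E\subset\R^n$ be closed. Call $(z,t)$ a \emph{hole} if $0<t\le1$, the set
$M(z,t)$ is bounded, and at least half of the volume of $z+\frac12M(z,t)$ lies
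outside $E$. For an integer $\kappa\ge1$, let $E_\kappa$ be the set of $p\in E$
that belong to $z+\kappa M(z,t)$ for holes with $M(z,t)$ of arbitrarily small
diameter.

\begin{lemma}\label{cover}
The set $E_\kappa$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{engulf}
\tfrac14M(z,t)\subset M(z+k,t)\subset2M(z,t)\qquad\text{for }k\in\tfrac12M(z,t).
\end{equation}
After a translation and the subtraction of an affine function, $z=0$ and
$f\ge f(0)=0$. If $h\in\frac12M(0,t)$, then $f(k\pm h)\le t$, so
$h\in M(k,2t)\subset2M(k,t)$. If $h\in M(k,t)$, then
\[
f(h/2)+f(-h/2)\le\tfrac12\{f(k+h)+f(k-h)\}+f(-k)\le t/2+f(k)+f(-k)\le t .
\]
This proves \eqref{engulf}.

Fix a closed ball $B$ and $\rho>0$. Consider the holes for which $M(z,t)$ has
diameter less than $\rho$ and $z+\kappa M(z,t)$ meets $E\cap B$. Call
$z+\frac12M(z,t)$ the core of the hole. For $i=0,1,\dots$ in turn, select a
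maximal family of these holes with $2^{-i-1}<t\le2^{-i}$ whose cores are disjoint
from each other and from those already selected. The core of any of our holes
$(z,t)$ meets, at some point $m$, the core of a selected hole $(z',t')$ with
$t\le2t'$. By \eqref{engulf},
\[
M(z,t)\subset4M(m,t)\subset8M(m,t')\subset16M(z',t').
\]
So the sets $z'+(16\kappa+9)M(z',t')$ cover $E_\kappa\cap B$. The selected cores
lie in the $(\kappa+1)\rho$-neighbourhood $O_\rho$ of $E\cap B$. The outer measure
of $E_\kappa\cap B$ is therefore at most $2(32\kappa+18)^n|O_\rho\setminus E|$.
This tends to $0$ with $\rho$, because $E\cap B$ is compact.
\end{proof}

\medskip
III) The next lemma compares two convex functions near a point of contact. The
error is measured against the function itself, which may grow at very different
rates in different directions.

\begin{lemma}\label{contact}
Let $\tilde V\le V$ be proper lower semicontinuous convex functions on $\R^n$
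with bounded domains. Take $f=V^*$ and $E=\{\tilde V^*=V^*\}$ in II). Suppose
that $V$ is differentiable at $l_0$, that $\tilde V(l_0)=V(l_0)$, and that
$p=\nabla V(l_0)$ is outside the null set $\bigcup_\kappa E_\kappa$. Then for
all $\theta,\delta\in(0,1)$ and all sufficiently small $l$,
\[
(V-\tilde V)(l_0+\theta l)\le\delta\,\{V(l_0+l)-V(l_0)-p\cdot l\}.
\]
\end{lemma}

\begin{proof}
We may take $l_0=p=0$ and $V(0)=0$. The set $\partial\tilde V(0)$ is nonempty
and contained in $\partial V(0)=\{0\}$, so $0\le\tilde V\le V$. The function
$g=\tilde V^*-f$ is continuous and nonnegative, with $g(0)=0$. Also
$f\ge f(0)=0$, so $f$ is nondecreasing along rays from $0$.

Suppose that $(V-\tilde V)(\theta l)>\delta V(l)$ along a sequence $l\to0$. Then
$t_0=\delta V(l)/2$ is positive. Take $q\in\partial V(\theta l)$. We have $q\to0$
and $0\le q\cdot\theta l\le V(l)/(1-\theta)$. Put $\gamma=\delta(1-\theta)/2$ and
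$z=(1-\gamma)q$, so that $\gamma q\cdot\theta l\le t_0$. Since
$f(q)=q\cdot\theta l-V(\theta l)$,
\[
\tilde V^*(z)\ge z\cdot\theta l-\tilde V(\theta l)\ge f(q)+t_0\ge f(z)+t_0 .
\]
Thus $g(z)\ge t_0$. Since $\theta l\in\partial f(q)$,
\[
f(z+\gamma q)+f(z-\gamma q)-2f(z)\le f(q)-f(z)\le\gamma q\cdot\theta l\le g(z).
\]
Writing $M=M(z,g(z))$, we get $\gamma q\in M$, and so $0\in z+\gamma^{-1}M$.

The diameter of $M$ tends to $0$. Otherwise there would be, in the limit, some
$h\ne0$ with $f(h)+f(-h)\le0$, and then $h\in\partial V(0)$.

Finally, let $\ell$ and $\tilde\ell$ be supporting affine functions of $f$ and
$\tilde V^*$ at $z$, and let $h\in\frac12M$. At both points $z\pm h$ we have
$f\le\ell+g(z)/2$. At one of them at least, $\tilde\ell\ge\ell+g(z)$, and that
point is not in $E$. So $(z,g(z))$ is eventually a hole. This gives
$0\in E_\kappa$ for $\kappa\ge1/\gamma$, a contradiction.
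\end{proof}

\section{Approximate translations of a convex function}\label{transl}

\begin{proposition}
Let $\Phi$ be admissible. Almost every $p\in\Int\dom\Phi^*$ satisfies (A), (L)
and the following property. Let $a\in\R^d$, $R\ge1$ and $0<\eta<1/4$. There are
$\theta\in[1-\eta,1]$ and, for small $\eps$, a vector $\zeta_\eps$ and a map
$w_\eps:S_\eps\to N$ with
\[
\zeta_\eps/\eps\to Qa,\qquad\sup|w_\eps|=O(\tau),\qquad\Lip w_\eps\to0,
\]
such that $\Theta_\eps(x)=\theta x+\zeta_\eps+w_\eps(x)$ satisfies
\begin{equation}\label{main}
D(\Theta_\eps(x))\le D(x)+\eps\,a\cdot x+\tau\big(\tfrac12a\cdot Qa+\eta\big),
\qquad x\in S_\eps .
\end{equation}
\end{proposition}

\begin{proof}
If (A) holds and $|x^*|<m$, then setting $\Phi=+\infty$ outside the closed ball
of radius $m$ changes neither $\Phi$ near $x^*$ nor $\Phi^*$ near $p$. As $m$ can
be taken to be an integer, we may suppose that $\dom\Phi$ is bounded. Then
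$\Phi^*$ is finite, and (A) and (L) hold almost everywhere.

\smallskip
\emph{Step 1: the exceptional slopes.}
Choose $j<d$ of the coordinates. Write $x=(l,y)$ and $p=(p',q)$, where
$y,q\in\R^j$ are the chosen coordinates and $l,p'\in\R^n$, $n=d-j$. Put
\[
F_q(l)=\min_y\{\Phi(l,y)-q\cdot y\}.
\]
These are admissible functions of $l$ with a common bounded domain. They are
concave and uniformly Lipschitz in $q$. For fixed $q$, apply Lemma~\ref{contact}
to the following countable family of pairs.
\begin{itemize}
\item[a)] $V=F_q$ and $\tilde V=(F_{q+r}+mF_{q-r/m})/(m+1)$, where
$r\in\mathbb Q^j$ and $m\ge1$ is an integer.
\item[b)] $V=F_q$ on a closed rational ball $B\subset\Int\dom F_q$ and
$V=+\infty$ outside $B$, with
$\tilde V=\frac12l\cdot\Gamma l+(V-\frac12l\cdot\Gamma l)^{**}$, where $\Gamma$
is a rational positive definite matrix.
\end{itemize}
For each $q$ we obtain a null set of exceptional $p'$. The functions $V^*$ and
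$\tilde V^*$ are jointly continuous in $(p',q)$. So the set of exceptional
$(p',q)$ is analytic, hence measurable, and it is null by Fubini's theorem. We
discard it for every choice of the coordinates, and fix a remaining $p$ that
satisfies (A) and (L).

\smallskip
\emph{Step 2: normalization.}
Let $j=\dim N$. If $j=d$, then $Q=0$ and $|x|=O(\tau)$ on $S_\eps$ by
\eqref{sharp}, so $\Theta_\eps(x)=x$ works. Suppose that $j<d$. Choose the
coordinates $y$ so that $N$ projects bijectively on them. Then $N^\perp$ is the
graph of a linear map $y=Gl$. We replace $D(l,y)$ by $D(l,y+Gl)$ and transform
$a$ and $Q$ accordingly. The condition that $w_\eps$ takes values in the original
space $N$ will be restored at the end.

Now $\partial D(0)=\{0\}\times\mathcal C$, where $\mathcal C$ is a closed convex
neighbourhood of $0$ in $\R^j$, and $\sigma=\sigma(y)$ is its support function.
Since $D^*$ vanishes on $\{0\}\times\mathcal C$, only the $l$-block of $Q$ is
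nonzero. On $S_\eps$ we have $y=O(\tau)$, so the $y$-component of $a$ contributes
$o(\tau)$ to \eqref{main}. We therefore regard $a$ and $Q$ as a vector and a
matrix in $\R^n$.

From now on, $F_r(l)=\min_y\{D(l,y)-r\cdot y\}$ and $V=F_0$. These differ from
the functions $F_{q+r}$ of Step 1 by a translation and by affine terms that cancel
in $V-\tilde V$. We have $V^*(h)=\frac12h\cdot Qh+o(|h|^2)$. For
$r\in\mathcal C$ we have $F_r(0)=0$ and $\partial F_r(0)=\{0\}$. Hence $F_r$ is
finite near $0$ and differentiable at $0$ \cite[Theorem 25.1]{Rock}, and its
Lipschitz constant on a ball shrinking to $0$ tends to $0$.

Call a family $l=l_\eps$ \emph{inner} if $l_\eps\in\theta'\{V\le R'\tau\}$ for
some fixed $\theta'\in(0,1)$ and $R'<\infty$. Such a family is $O(\eps)$. By
Lemma~\ref{contact},
\begin{equation}\label{inner}
(V-\tilde V)(l)=o(\tau)\qquad\text{for inner }l,
\end{equation}
whenever $\tilde V$ comes from Step 1 and touches $V$ at $0$, with $0\in\Int B$
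in case b).

\smallskip
\emph{Step 3: the variable $y$.} (This step is empty if $j=0$.)
Let $l$ be inner and let $y(l)$ minimize $D(l,\cdot)$. By \eqref{sharp},
$y(l)=O(\tau)$. Put
\[
e_r(l)=V(l)-F_r(l)-r\cdot y(l)\ge0 .
\]
For a rational $r\in\Int\mathcal C$, choose $m$ with $-r/m\in\mathcal C$. The
function $\tilde V$ of a) touches $V$ at $0$, and
$e_r+me_{-r/m}=(m+1)(V-\tilde V)$. So \eqref{inner} gives $e_r(l)=o(\tau)$.

Choose a rational basis $r_1,\dots,r_j$ of $\R^j$ in $\Int\mathcal C$, and define
$\Psi$ near $0$ by $r_i\cdot\Psi=V-F_{r_i}$. The Lipschitz constant of $\Psi$ on
a ball shrinking to $0$ tends to $0$. For inner $l$ we have
$\Psi(l)=y(l)+o(\tau)=O(\tau)$. Put
\[
g_\eps(l,u)=\{D(l,\Psi(l)+\tau u)-V(l)\}/\tau .
\]
We claim that if $l$ is inner and $u_\eps\to u$, then
\begin{equation}\label{cone}
\liminf g_\eps(l,u_\eps)\ge\sigma(u),\qquad\text{and}\qquad
g_\eps(l,u_\eps)\to\sigma(u)\ \text{ if }u\in\Int\dom\sigma .
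\end{equation}
Write $\Psi(l)+\tau u_\eps=y(l)+\tau u'_\eps$, so that $u'_\eps\to u$. By the
definition of $F_r$, we have $g_\eps(l,u_\eps)\ge r\cdot u'_\eps-e_r(l)/\tau$.
Passing to the limit and taking the supremum over rational $r\in\Int\mathcal C$
proves the first assertion.

As a function on $\R^d$, $\sigma$ is the closure of the directional derivative
$D'(0;\cdot)$ \cite[Theorem 23.2]{Rock}. So if $u\in\Int\dom\sigma$, then
$(0,tu)\in\Int\dom D$ for small $t>0$, and $D(0,tu)/t\to\sigma(u)$ as $t\to0$.
For such a fixed $t$ and $\tau<t$, convexity gives
\[
g_\eps(l,u_\eps)\le D(l,y(l)+tu'_\eps)/t\longrightarrow D(0,tu)/t .
\]
This proves \eqref{cone}.

\smallskip
\emph{Step 4: the variable $l$.}
Fix $s\in(0,\eta/2)$ with $2s(2R\,a\cdot Qa)^{1/2}\le\eta/4$. Choose
$\xi\in\partial V^*(\eps a/s)$. Then
\[
\xi=\frac\eps sQa+o(\eps),\qquad V(\xi)=\frac{\tau}{2s^2}a\cdot Qa+o(\tau).
\]
For $l$ with $V(l)\le R\tau$, put $l_1=(1-s)l$ and $l_2=(1-s)l_1+s\xi$. Both are
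inner, because $(1-s)^2+s<1$. We claim that along any sequence with $l/\eps\to z$,
\begin{equation}\label{tangent}
\limsup\{V(l_2)-V(l_1)\}/\tau\le a\cdot z+\tfrac12a\cdot Qa+\eta/4 .
\end{equation}
Given $\delta>0$, choose a rational $\Gamma$ such that $\Delta=\Gamma^{-1}-Q$
satisfies $0<\Delta<\delta I$. Near $0$ we have
$V^*(h)\le\frac12h\cdot\Gamma^{-1}h$, and hence $V(l)\ge\frac12l\cdot\Gamma l$.
So for a small ball $B$ with $0\in\Int B$, the function $\tilde V$ of b) touches
$V$ at $0$. Using \eqref{inner} and the convexity of
$\tilde V-\frac12l\cdot\Gamma l$, we get
\[
V(l_2)\le(1-s)V(l_1)+sV(\xi)-\tfrac12s(1-s)\,(l_1-\xi)\cdot\Gamma(l_1-\xi)+o(\tau).
\]
Put $h=a-\Gamma Qa=\Gamma\Delta a$. Dropping the nonpositive terms $-sV(l_1)$ and
$-\frac12s(1-s)\,l_1\cdot\Gamma l_1$, we find that the left side of
\eqref{tangent} is at most
\[
\tfrac12a\cdot Qa+\frac{1-s}{2s}\,a\cdot Qh+(1-s)^2(z\cdot a-z\cdot h).
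\]
Here $a\cdot Qh=a\cdot(\Delta-\Delta\Gamma\Delta)a\le\delta|a|^2$, and
$h\cdot Qh\le a\cdot\Delta\Gamma\Delta a\le\delta|a|^2$ because
$\Gamma\le\Delta^{-1}$. By \eqref{ellipsoid}, $|z\cdot h|\le(2R\delta)^{1/2}|a|$
and $2s|z\cdot a|\le\eta/4$. Letting $\delta\to0$ proves \eqref{tangent}.

\smallskip
\emph{Step 5: the map $\Theta_\eps$.}
Choose $u_0$ in the interior of the cone $\dom\sigma$ with $\sigma(u_0)\le\eta/4$.
For $x=(l,y)\in S_\eps$ define
\[
\theta=(1-s)^2,\qquad\zeta_\eps=(s\xi,0),\qquad
w_\eps(x)=\big(0,\ \Psi(l_2)-(1-s)\Psi(l_1)+\tau u_0\big).
\]
Steps 3 and 4 give the required asymptotics of $\zeta_\eps$ and $w_\eps$. The
vector $u_\eps=\{(1-s)y-\Psi(l_1)\}/\tau$ is bounded, and
\[
D(x)\ge D((1-s)x)=V(l_1)+\tau g_\eps(l_1,u_\eps),\qquad
D(\Theta_\eps(x))=V(l_2)+\tau g_\eps\big(l_2,(1-s)u_\eps+u_0\big).
\]
Suppose that \eqref{main} fails along a sequence $\eps\to0$, $x\in S_\eps$. We
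may assume that $l/\eps\to z$ and $u_\eps\to u$. By \eqref{cone},
$\sigma(u)\le\liminf g_\eps(l_1,u_\eps)\le R$. So $(1-s)u+u_0\in\Int\dom\sigma$,
and \eqref{cone} gives
\[
\lim g_\eps\big(l_2,(1-s)u_\eps+u_0\big)\le\sigma(u)+\eta/4
\le\liminf g_\eps(l_1,u_\eps)+\eta/4 .
\]
Together with \eqref{tangent}, this yields \eqref{main} with $\eta/2+o(1)$ in
place of $\eta$, a contradiction.

The same argument applies if we add to $\Theta_\eps(x)$ any vector $(k,0)$ with
$k=O(\tau)$. Indeed $V(ck)=o(\tau)$ for each fixed $c$, so $l_2+k$ is inner by
convexity. Moreover $V(l_2)$ and $\Psi(l_2)$ change by $o(\tau)$ when $k$ is added
to $l_2$. In the original coordinates, this means that we may add to $w_\eps(x)$
any vector of $N^\perp$ of size $O(\tau)$. So we may replace $w_\eps$ by
$P_Nw_\eps$.
\end{proof}

\section{Central limit theorem: the diffusion}

\subsection{Reduction and auxiliary estimates}
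Apply the Proposition to $\Phi=U+\frac12|\cdot|^2$, for which $\nabla\Phi^*=J$.
If $x^*$ is an equilibrium and $p=x^*+v+b(x^*)$, then $x^*=J(p)$ and
\[
v=p-J(p)-b(J(p)).
\]
This map from $p$ to $v$ is Lipschitz, so it sends the exceptional slopes to a
null set. We fix $v$ outside that set, and an equilibrium $x^*$. Since $J$ is
$1$-Lipschitz, $0\le Q\le I$.

Write $X=X^\eps-x^*$ and $\beta(x)=b(x^*+x)-b(x^*)+x$, and translate $\Sigma$ in
the same way. Then
\begin{equation}\label{centered}
dX=\beta(X)dt+\eps\Sigma(X)dW-dK,\qquad X_0=0,
\end{equation}
with a new process $K$ that satisfies \eqref{vi} for $D$. In particular
$X\cdot dK\ge D(X)dt\ge0$. Since $|\beta(x)|\le C|x|$, It\^o's formula and the
Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give
\begin{equation}\label{energy}
\E\sup_{t\le T}|X_t|^4\le C\eps^4,\qquad
\E\int_0^TD(X_t)dt\le\E\int_0^TX\cdot dK\le C\tau,\qquad
\E\sup_{t\le T}|K_t|\le C\eps .
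\end{equation}
By the first bound, it is enough to prove convergence in probability in
Theorem~\ref{T1}. We may therefore set $D=+\infty$ outside the closed unit ball,
which changes $X$ on $[0,T]$ with probability $O(\eps^4)$. The bounds
\eqref{main} and \eqref{energy} still hold, and $X$, $\beta(X)$, $\Sigma(X)$ are
now bounded.

\begin{lemma}\label{window}
Let $\tau\le h\le1$. Put $\omega_s=\sup_{s\le t\le s+h}|X_t-X_s|$, and let $k_s$
be the total variation of $K$ on $[s,s+h]$. Then, with $C$ independent of $s$ and $h$,
\[
\E(\omega_s^2+k_s^2)\le Ch\{\E D(X_s)+h\}.
\]
\end{lemma}

\begin{proof}
Condition on the past at time $s$, and let
$\rho=\min\{1,(hD(X_s)+h^2)^{1/2}\}\ge h$. Fix a closed ball of centre $c_0$ and
radius $r_0$ on which $D$ is bounded. Put $c=(1-\rho)X_s+\rho c_0$. Then
$|X_s-c|\le C\rho$, and by convexity $hD\le C\rho^2$ on the ball of centre $c$ and
radius $\rho r_0$. Taking the supremum in \eqref{vi} over paths in that ball gives
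\[
\rho r_0\int_s^t|dK|\le\int_s^t(X-c)\cdot dK+C\rho^2,\qquad s\le t\le s+h .
\]
Let $\Xi=\sup_{s\le t\le s+h}|X_t-c|$. It\^o's formula for $|X-c|^2$ and BDG give,
in conditional $L^2$ norms,
\[
\|\Xi^2\|_2+\rho\|k_s\|_2\le C\rho^2+C(h+\eps\sqrt h)\|\Xi\|_2
\le C\rho^2+C\rho\|\Xi\|_2 .
\]
Since $\|\Xi\|_2^2\le\|\Xi^2\|_2$, we obtain $\|\Xi\|_2+\|k_s\|_2\le C\rho$.
\end{proof}

The next lemma says that the force averages to zero in the directions of $N$.

\begin{lemma}\label{average}
Let $\phi_\eps:\R^d\to N$ be uniformly bounded maps with
$\lambda_\eps=\tau\Lip\phi_\eps\to0$. Then
\[
\E\sup_{t\le T}\Big|\int_0^t\phi_\eps(X)\cdot dK\Big|\to0 .
\]
\end{lemma}

\begin{proof}
Fix $m\ge1$ and let $h=m\tau$. Set $X_s=K_s=0$ for $s<0$, and put
$\bar\phi_t=h^{-1}\int_{t-h}^t\phi_\eps(X_s)ds$. By Fubini's theorem,
Lemma~\ref{window} and \eqref{energy},
\[
\E\int_0^T|\phi_\eps(X_t)-\bar\phi_t|\,|dK_t|
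\le\frac{\lambda_\eps}{h\tau}\int_{-h}^T\E(\omega_sk_s)\,ds\le Cm\lambda_\eps .
\]
On the other hand, \eqref{centered} and integration by parts give
\[
\int_0^t\bar\phi\cdot dK=-\bar\phi_t\cdot X_t+\int_0^tX_r\cdot\bar\phi'_r\,dr
+\int_0^t\bar\phi\cdot\{\beta(X)dr+\eps\Sigma(X)dW\}.
\]
The derivative $\bar\phi'$ lies in $N$ and is bounded by $C/h$. So \eqref{sharp}
gives $|X\cdot\bar\phi'|\le CD(X)/h$. By \eqref{energy}, the expected supremum of
the absolute value of the right side is at most $C\eps+C/m$. Let $\eps\to0$ and
then $m\to\infty$.
\end{proof}

Let $\bar X$ be the Euclidean projection of $X$ on the compact convex set
$S_\eps$. Then $D(\bar X)\le D(X)$, so $(X-\bar X)\cdot dK\ge0$ by \eqref{vi}.

\begin{lemma}\label{project}
With $C$ independent of $R$,
\[
\E\sup_{t\le T}|X_t-\bar X_t|^2+\E\int_0^T(X-\bar X)\cdot dK\le C\tau R^{-1/4}.
\]
\end{lemma}

\begin{proof}
Take half the squared distance to the $2\delta$-neighbourhood of $S_\eps$, and
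mollify it at scale $\delta$. The result vanishes near $S_\eps$ and has Hessian
between $0$ and $I$. As $\delta\to0$, its gradient at $X$ converges uniformly to
$X-\bar X$. Since $|X-\bar X|\le|X|\mathbf 1_{\{X\notin S_\eps\}}$, It\^o's formula
gives in the limit
\[
\tfrac12|X_t-\bar X_t|^2+\int_0^t(X-\bar X)\cdot dK
\le C\int_0^t(|X|^2+\tau)\mathbf 1_{\{X\notin S_\eps\}}dr
+\eps\int_0^t(X-\bar X)\cdot\Sigma(X)dW .
\]
By \eqref{energy}, the expected time spent outside $S_\eps$ up to time $T$ is at
most $C/R$. By the Cauchy--Schwarz inequality, the first term on the right then
has expectation at most $C\tau R^{-1/2}$. By BDG, the second has expected supremum
at most $C\tau R^{-1/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
Fix $a$, $R$ and $\eta$. Use $\chi=\Theta_\eps(\bar X)$ in \eqref{vi}, and note that
\[
\Theta_\eps(\bar X)-X=\zeta_\eps+w_\eps(\bar X)-(1-\theta)X-\theta(X-\bar X).
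\]
By \eqref{main} and the inequality $D(\bar X)\le D(X)$,
\begin{align*}
\zeta_\eps\cdot K_t-\eps\int_0^ta\cdot\bar X\,dr
\le{}&\tau T\big(\tfrac12a\cdot Qa+\eta\big)+\eta\int_0^TX\cdot dK\\
&+\int_0^T(X-\bar X)\cdot dK-\int_0^tw_\eps(\bar X)\cdot dK .
\end{align*}
Divide by $\tau$. Since the projection on $S_\eps$ is $1$-Lipschitz,
Lemma~\ref{average} applies to the last term. Put
$Y_t=\eps^{-1}(QK_t-\int_0^tX_r\,dr)$. From \eqref{energy} and
Lemma~\ref{project} we obtain
\[
\limsup_{\eps\to0}\E\sup_{t\le T}a\cdot Y_t
\le\tfrac T2\,a\cdot Qa+C\eta+C(1+|a|)R^{-1/8},
\]
with $C$ independent of $a$, $R$ and $\eta$. Let $\eta\to0$ and $R\to\infty$. The
remaining bound is quadratic in $a$, whereas the left side is positively
homogeneous of degree one. Replace $a$ by $\pm\delta a$, divide by $\delta$, and
let $\delta\to0$. Since $Y_0=0$, this gives
\begin{equation}\label{force}
\E\sup_{t\le T}|Y_t|\to0 .
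\end{equation}

Write $Z^\eps=X/\eps$. By \eqref{ellipsoid} and Lemma~\ref{project},
$\E\sup_{t\le T}|Z^\eps_t-\Pi Z^\eps_t|\to0$. Apply $\Pi=Q^+Q$ to
\eqref{centered}. Using \eqref{force}, the differentiability of $\beta$ at $0$
and the Lipschitz property of $\Sigma$, we get
\[
Z^\eps_t=\int_0^t\{\Pi\nabla\beta(0)-Q^+\}Z^\eps_r\,dr+\Pi\Sigma(0)W_t+o(1),
\]
uniformly on $[0,T]$ in probability. Since
$\Pi\nabla\beta(0)-Q^+=\Pi\nabla b(x^*)-H$, Gronwall's lemma completes the proof.
\qed

\section{Central limit theorem: the Gibbs measure}
We prove Theorem~\ref{T2} for the slopes retained in Section~\ref{transl}. Let
$\pi_\eps$ be the probability measure proportional to $e^{-D/\tau}dx$.

\medskip
\emph{Proof of 1).}
Since $D(x/2)\le D(x)/2$, we have $\int e^{D/(2\tau)}d\pi_\eps\le2^d$. Hence
\begin{equation}\label{mass}
\pi_\eps(S_\eps)\ge1-2^de^{-R/2}.
\end{equation}
By \eqref{growth}, $x/\eps$ has a uniformly bounded exponential moment under
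$\pi_\eps$. It is thus enough to identify an arbitrary weak limit $\varrho$ of its
laws. By \eqref{ellipsoid} and \eqref{mass}, $\varrho$ is carried by the range
of $Q$.

For small $\eps$, the map $\Theta_\eps$ is injective on $S_\eps$, with Jacobian at
least $(1-2\eta)^d$. Let $\varphi\ge0$ be continuous with compact support. A
change of variables and \eqref{main} give
\[
\int\varphi(x/\eps)\,d\pi_\eps\ge(1-2\eta)^de^{-\eta}\int_{S_\eps}
\varphi(\Theta_\eps(x)/\eps)\,e^{-a\cdot x/\eps-a\cdot Qa/2}\,d\pi_\eps .
\]
Let $\eps\to0$, then $\eta\to0$, then $R\to\infty$. We obtain
\[
\int\varphi\,d\varrho\ge\int\varphi(z+Qa)\,e^{-a\cdot z-a\cdot Qa/2}\varrho(dz).
\]
For the measure $\nu(dz)=e^{z\cdot Q^+z/2}\varrho(dz)$, this says that
$\int\varphi\,d\nu\ge\int\varphi(z+Qa)\,\nu(dz)$ for all such $\varphi$. Since
this holds for $a$ and for $-a$, the measure $\nu$ is translation invariant on the
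range of $Q$. Therefore $\varrho=\mathcal N(0,Q)$.

\medskip
\emph{Proof of 2).}
By \eqref{mass}, truncating the domain of $\Phi$ does not affect the limit. If
$j=d$, then $D(\tau u)/\tau$ decreases to $\sigma(u)$ for almost every $u$, and
the result follows by monotone convergence.

If $j<d$, use the volume preserving coordinates of Step 2. For inner $l$,
\eqref{sharp} gives $g_\eps(l,u)\ge|u|/C-C$. So by \eqref{cone} and dominated
convergence,
\[
\int e^{-D(l,y)/\tau}dy=\tau^je^{-V(l)/\tau}
\Big\{\int_{\R^j}e^{-\sigma}du+o(1)\Big\}.
\]
Since $D(\theta'x)\le D(x)$ for $0<\theta'<1$, the region
$l\in\theta'\{V\le R\tau\}$ carries at least the fraction
$\theta'^d(1-2^de^{-R/2})$ of $\int e^{-D/\tau}dx$. The same is true for
$\int e^{-V/\tau}dl$. Therefore
\[
\int e^{-D/\tau}dx\sim\tau^j\int_{\R^j}e^{-\sigma}du\int e^{-V/\tau}dl .
\]
Let $Q'$ be the $l$-block of $Q$. The conjugates of the functions
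$V(\eps z)/\tau\ge|z|-C$ converge locally uniformly to $\frac12h\cdot Q'h$. So
these functions tend to $\frac12z\cdot Q'^{-1}z$ if $Q'$ is invertible, and to
$+\infty$ almost everywhere otherwise. The limit in 2) is thus
$(2\pi)^{(d-j)/2}(\det Q')^{1/2}\int_{\R^j}e^{-\sigma}du$.

This equals the stated constant. Both vanish when $Q'$ is singular. Otherwise both
equal $\int_{\R^d}\exp\{-\frac12Px\cdot Q^+Px-\sigma(x)\}dx$, where $P$ is any
linear projection on $N^\perp$. The integral does not depend on $P$, because
$\sigma$ is constant along $N^\perp$. \qed

\section{Other formulations}\label{other}

I) Under a dissipativity condition, Theorem~\ref{T1} describes the process at all
large times and from any starting point. It also applies to simulated annealing.

\begin{corollary}\label{long}
In the setting of Theorem~\ref{T1}, suppose that $\Sigma$ is constant and that
$(b(x)-b(x'))\cdot(x-x')\le-\alpha|x-x'|^2$ for some $\alpha>0$ and all $x,x'$.
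Then there is a unique equilibrium $x^*$. For almost every $v$ and every starting
point $x_0\in\overline{\dom U}$, the following hold.

1) If $e^{-\alpha t_\eps}/\eps\to0$, then
$\sup_{t\ge t_\eps}\E|(X^\eps_t-x^*)/\eps-Z_t|^2\to0$ as $\eps\to0$.

2) Let $X$ solve \eqref{sde} with a positive $C^1$ noise level $\eps(t)$ such that
$\eps(t)\to0$ and $\eps'(t)/\eps(t)\to0$. Then
$\E|(X_t-x^*)/\eps(t)-Z_t|^2\to0$ as $t\to\infty$.
\end{corollary}

\begin{proof}
The operator $\partial U-b$ is maximal and strongly monotone, which gives $x^*$.
Two solutions driven by $W$, with noise levels $\eps_1$ and $\eps_2$, satisfy
\[
\E|X^1_t-X^2_t|^2\le e^{-2\alpha(t-s)}\E|X^1_s-X^2_s|^2
+C\int_s^te^{-2\alpha(t-r)}(\eps_1(r)-\eps_2(r))^2dr .
\]
Apply this first with the constant solution $x^*$, whose noise level is $0$. Then
apply it with the solution $X'$ that starts from $x^*$ at time $t-T$ and has
constant noise level $\eps$, where $\eps=\eps(t)$ in case 2). In both cases
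\[
\eps^{-2}\E|X_t-X'_t|^2\le Ce^{-2\alpha T}+o(1),
\]
with $C$ independent of $T$. Since $H\ge0$, restarting $Z$ from $0$ at time $t-T$
also changes $Z_t$ by at most $Ce^{-2\alpha T}$ in mean square. Apply
Theorem~\ref{T1} on $[t-T,t]$, and let $T\to\infty$.
\end{proof}

II) Let $J_\tau(p)$ be the mean of the posterior density proportional to
$\exp\{-(U(x)+\frac12|x-p|^2)/\tau\}$. Its mode is $J(p)$, and
$|J_\tau-J|\le\sqrt{d\tau}$ by \cite{DL}.

\begin{corollary}
Let $U$ be admissible. As $\tau\to0$, for almost every $p$,
\[
J_\tau(p)-J(p)=o(\sqrt\tau),\qquad\nabla J_\tau(p)\to\nabla J(p).
\]
Moreover, $J_\tau\to J$ in $W^{1,r}_{\rm loc}$ for every $1\le r<\infty$.
\end{corollary}

\begin{proof}
The matrix $\tau\nabla J_\tau(p)$ is the posterior covariance. So the pointwise
assertions are the convergence of the first two moments in Theorem~\ref{T2}. The
Brascamp--Lieb inequality \cite{BL} gives $0\le\nabla J_\tau\le I$, and dominated
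convergence gives the last assertion.
\end{proof}

III) The exceptional sets cannot be removed, even where (A) and (L) hold. In
$\R^2$, take
\[
U(x)=\max\{x_1^2/2,\ |x_2|\},\qquad\Phi=U+\tfrac12|x|^2,\qquad p=0 .
\]
Then $\partial\Phi(0)=\{0\}\times[-1,1]$, so (L) holds. As $\eps\to0$,
$\Phi(\eps z)/\tau$ increases to $z_1^2$ if $z_2=0$ and to $+\infty$ otherwise. So
(A) holds with $Q=\operatorname{diag}(1/2,0)$. However,
$U(\eps z,\tau u)=\tau U(z,u)$ for real $z$ and $u$. Under the Gibbs measure, the
limiting density of $x_1/\eps$ is therefore proportional to
\[
e^{-z^2/2}\int_\R e^{-\max\{z^2/2,|u|\}}du=(2+z^2)e^{-z^2},
\]
which is not Gaussian.

This Gibbs measure is invariant for \eqref{sde} with $b(x)=-x$, $v=0$ and
$\Sigma=\sqrt2I$. The conclusion of Theorem~\ref{T1} also fails for these data.
Otherwise the proof of Corollary~\ref{long} would show that the invariant measure
is asymptotically Gaussian.

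\end{document}
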